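# Stability Analysis of Wide Batch-Normalized Networks Trained with Running Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean-field analysis of Batch Normalization (BatchNorm) by Wei, Stokes and Schwab predicts a maximal learning rate from a gradient that treats the normalization statistics as constants. We ask when this gradient can train the network if the statistics are kept as running averages. For fully connected ReLU networks of any fixed depth, with squared loss, full-batch momentum updates, fixed sample size and width tending to infinity, we give a determinant criterion. Apart from boundary cases and a null set of labels, it decides whether the loss converges geometrically to zero or has a peak that diverges with the width. For sufficiently many white inputs, the criterion reduces to one polynomial whose coefficients are the layerwise terms of their Fisher bound, with one correction. For such inputs and equal widths, with inference-mode normalization and averaging rate at most $(\pi-2)/(\pi-1)$, we obtain the exact critical learning rate. With faster averaging it decays exponentially in depth. We also prove two failures that the Fisher Information Matrix does not predict, caused by tapering the layers and by translating the inputs.

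## 1 Introduction

BatchNorm standardizes every hidden unit by a mean and a variance (Ioffe & Szegedy, 2015). During training these come from the current batch and are differentiated through. At test time they are running averages. It would be simpler to use running averages throughout and hold them constant in the backward pass, but this has been reported to make models blow up (Ioffe & Szegedy, 2015; Ioffe, 2017). Chiley et al. (2019) attribute the failure to feedback between the optimizer and the estimator of the statistics.

Little has been proved about this feedback. The closest result we know is that of Ma & Klabjan (2017). For a two-layer model with Lipschitz gradients and bounded iterates, they show that the gradient tends to zero when the step sizes decay and the averaging rates decay fast enough to be summable. Their theorem does not cover constant rates, which succeed in their experiments. Zhang et al. (2026) study how detaching a normalizer changes the gradient in attention layers.

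The same gradient appears in mean-field theory. Following Karakida et al. (2019a), Wei et al. (2019) bound the top eigenvalue of the Fisher Information Matrix (FIM) from below by a sum $\sum_l f_l$ over layers. They predict the maximal learning rate $2(1+\mu)/\sum_l f_l$ for momentum $\mu$. Their backward recursion holds the statistics fixed, a point noted by Karakida et al. (2019b), whereas Yang et al. (2019) differentiate through them. This raises a question. Is there a training algorithm with moving statistics for which the prediction is exact, and what do the individual terms $f_l$ control?

We answer it for wide fully connected ReLU networks under squared loss and full-batch updates. A layer that subtracts a running average is a high-pass filter in training time, and an update to layer $l$ crosses $L-l$ such filters before it reaches the output. For many white inputs, stability is therefore governed by the polynomial $\sum_l f_l w^{L-l}$. The Fisher bound is its value at $w=1$. For slow averaging the prediction is exact if the polynomial has no zero in the disc $|w-\frac12|\le\frac12$, and every fixed learning rate is unstable if it has a zero inside. The underlying theorem applies to general data and to the nonlinear dynamics. Compared with Ma & Klabjan (2017), it requires large width, but it allows any depth and constant rates, assumes nothing about the iterates, gives zero loss at a geometric rate, and has a converse.

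Our proofs use linearization of wide networks (Jacot et al., 2018; Lee et al., 2019), counting of activation changes (Du et al., 2019), and Gaussian conditioning (Bolthausen, 2014; Yang, 2020). The idea that the roots of a high-gain feedback loop approach its open-loop zeros is classical (Åström & Murray, 2008).

## 2 Preliminaries

### 2.1 Running Statistics and Learning Dynamics

Fix a depth $L\ge2$, a sample size $m\ge2$ and labels $y\in\mathbb R^m$. We record each unit as a vector in $\mathbb R^m$, with one entry per input. Let $\mathbf 1$ be the vector of ones, $P=I-\mathbf 1\mathbf 1^\top/m$, and $\sigma$ the ReLU. The vectors $h^0_j$ hold the coordinates of the inputs $x_1,\dots,x_m\in\mathbb R^{N_0}$, and

$$z^l_i=\sum_j W^l_{ij}h^{l-1}_j+b^l_i\mathbf 1,\qquad u^l_i=\frac{z^l_i-\bar z^l_i\mathbf 1}{s^l_i},\qquad h^l_i=\sigma(\gamma^l_iu^l_i+\beta^l_i\mathbf 1).$$

Layer $L$ is a single linear unit, and $r=z^L-y$ is the residual. At step $t$ each hidden unit uses the statistics

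$$\bar z(t)=\sum_{k\ge0}p_k\frac{\mathbf 1^\top z(t-k)}{m},\qquad s(t)^2=\epsilon+\sum_{k\ge0}p_k\frac{\|Pz(t-k)\|^2}{m}.$$

Here $\epsilon>0$, and $z(t)=z(0)$ for $t<0$, so the averages start at the batch values. The weights are $p_0=1-\tau$ and $p_k=\tau\alpha(1-\alpha)^{k-1}$ for $k\ge1$, with averaging rate $\alpha\in(0,1]$ and $\tau\in[0,1]$. Three cases matter:

- $\tau=1$ is *inference mode*: normalize with the stored averages, then update them.
- $\tau=1-\alpha$ updates the averages first.
- $\tau=0$ uses the current batch statistics.

The pair $(\alpha,\tau)$ may depend on the layer.

Let $g_t$ be the gradient of $\|r_t\|^2/2m$ in $\theta=(W,b,\gamma,\beta)$, computed with all $\bar z$ and $s$ held constant. We call such derivatives *frozen*. Training is

$$\theta_{t+1}=\theta_t-\eta g_t+\mu(\theta_t-\theta_{t-1}),\qquad \theta_{-1}=\theta_0,\quad 0\le\mu<1.$$

Initially $W^l_{ij}\sim\mathcal N(0,\sigma_{\rm w}^2/N_{l-1})$ and $b^l_i\sim\mathcal N(0,\sigma_{\rm b}^2)$ are independent, with $\sigma_{\rm w}>0$. Also $\gamma^l_i=\gamma>0$ and $\beta^l_i=0$.

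### 2.2 The Wide Limit

We let $N\to\infty$ with $\eta=c/N$ for a fixed $c>0$. The widths satisfy $N_l/N\to n_l<\infty$, where $n_l>0$ for $1\le l<L$. The inputs are independent of $\theta_0$, and their Gram matrix $(\langle x_a,x_b\rangle/N_0)_{a,b}$ converges in probability to a fixed $K_0$. We assume $(PK_0P)_{aa}>0$ for all $a$, meaning that no input sits at the data mean.

Training **converges** if there are $B<\infty$ and $\rho<1$ such that, with probability tending to one,

$$\|r_t\|\le B(\|r_0\|+1)\rho^t\quad\text{for all }t,$$

and the parameters and pre-activations have limits. The running statistics then converge to the batch statistics, so the limit is a zero-loss point of the ordinary BatchNorm network.

Training **blows up** if $\sup_t\|r_t\|\to\infty$ in probability as $N\to\infty$. The initial residual is bounded in probability. This definition does not exclude a later recovery at finite width, as in the catapult phase of Lewkowycz et al. (2020).

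## 3 Theory

We first give a stability criterion for general data in terms of matrix order parameters. We then solve it for white inputs and describe two failures. All proofs are in the Supplementary Material.

### 3.1 General Data

#### 3.1.1 Matrix Order Parameters

For $z\in\mathbb R^m$ put $s^2=\epsilon+\|Pz\|^2/m$ and $u=Pz/s$. Let $D=\operatorname{diag}(1_{u_a>0})$, and define

$$Q=\frac{\mathbf 1\mathbf 1^\top+uu^\top}{m},\qquad A(w)=\frac{\gamma}{s}\,D\,\big(I-(1-w)Q\big).$$

Thus $A(1)$ is the frozen Jacobian of a unit and $A(0)$ is its true BatchNorm Jacobian. For $1\le l<L$, with expectations over $z\sim\mathcal N(0,\sigma_{\rm w}^2K_{l-1})$, set

$$K_l=\gamma^2\,\mathbb E\big[\sigma(u)\sigma(u)^\top\big],\qquad \mathcal T_lX=\sigma_{\rm w}^2\,\mathbb E\big[A(w_l)XA(1)^\top\big].$$

For $\mathbf w=(w_1,\dots,w_{L-1})$ define the matrix polynomial

$$M(\mathbf w)=\frac1m\sum_{l=1}^L n_{l-1}\,\mathcal T_{L-1}\cdots\mathcal T_lK_{l-1}.$$

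A scalar argument means that all $w_l$ are equal. In general $M$ is not symmetric. However, $M(1)$ is symmetric positive semidefinite, and the frozen FIM $I_\theta$ at initialization satisfies $\lambda_{\max}(I_\theta)/N\to\lambda_{\max}(M(1))$ in probability (Section 6.1).

#### 3.1.2 Stability Criterion

The filter of layer $l$, with that layer's $(\alpha,\tau)$, is

$$w_l(\zeta)=1-\sum_kp_k\zeta^k=\frac{\tau(1-\zeta)}{1-(1-\alpha)\zeta}.$$

The characteristic matrix is

$$C(\zeta)=(1-\zeta)(1-\mu\zeta)I+c\,\zeta\,M(\mathbf w(\zeta)).$$

**Theorem 3.1.** *If $\det C$ has no zero in $|\zeta|\le1$, training converges for every $y$. If it has a zero in $|\zeta|<1$, training blows up for every $y$ outside a proper linear subspace, and for every $y$ if $K_{L-1}$ is nonsingular.*

This determines when the Fisher prediction is correct for slow averaging. Let $\Omega=\{w\in\mathbb C:|w-\frac12|\le\frac12\}$.

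**Theorem 3.2.** *Let all layers share $\alpha$ and $\tau$, with $\tau=1$ or $\tau=1-\alpha$. Put $c_{\rm F}=2(1+\mu)/\lambda_{\max}(M(1))$.*

*(a) If $c>c_{\rm F}$, then for all small $\alpha$ training blows up for almost every $y$.*

*(b) If $c<c_{\rm F}$ and $\det M$ has no zero in $\Omega$, then for all small $\alpha$ training converges.*

*(c) If $\det M$ has an isolated zero in the interior of $\Omega$, there are $\kappa,\alpha_0>0$ such that training blows up for almost every $y$ whenever $\alpha\le\alpha_0$ and $c\ge\kappa\alpha$.*

In case (c), slowing the averages shrinks the stable range of learning rates to zero, although the FIM does not depend on $\alpha$.

### 3.2 White Inputs

#### 3.2.1 Scalar Order Parameters

We call the inputs *white* if $K_0=I$. This holds when their coordinates are i.i.d. with mean zero and variance one and $N_0\to\infty$. Starting from $H_0=1$, $\widetilde H_0=0$ and $\widetilde\Delta_L=1$, define for $1\le l<L$

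$$v_l=\sigma_{\rm w}^2(H_{l-1}-\widetilde H_{l-1}),\quad H_l=\frac{\gamma^2v_l}{2(v_l+\epsilon)},\quad \widetilde H_l=\frac{H_l}{\pi},\quad \widetilde\Delta_l=\frac{\gamma^2\sigma_{\rm w}^2}{4(v_l+\epsilon)}\widetilde\Delta_{l+1}.$$

At $\epsilon=0$ these are the recursions of Wei et al. (2019), with one correction. Their backward recursion divides by the second moment of the pre-activation, while BatchNorm divides by its variance $v_l$. Their layerwise terms, divided by $N$, are $f_l=n_{l-1}\widetilde H_{l-1}\widetilde\Delta_l$. We assemble them into

$$F(\mathbf w)=\sum_{l=1}^Lf_l\,w_l\cdots w_{L-1}.$$

Their Fisher bound is $NF(1)$. For every $\epsilon$, the recursions give $f_1=0$ and

$$f_l=n_{l-1}\widetilde H_{L-1}\,q^{L-l}\quad(2\le l\le L),\qquad q=\frac{\pi}{2(\pi-1)}.\tag{1}$$

#### 3.2.2 Critical Learning Rate

Below, "for large $m$" means for every $m\ge m_0$ and every $y$, where $m_0$ may depend on the depth and all hyperparameters. The limit $N\to\infty$ is taken at fixed $m$.

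**Theorem 3.3.** *Let the inputs be white. In (a)–(c), let all layers share $(\alpha,\tau)$, and put*

$$\omega=\frac{2\tau}{2-\alpha},\qquad c_*=\frac{2(1+\mu)}{F(\omega)}.$$

*The following hold for large $m$.*

*(a) If $c>c_*$, training blows up.*

*(b) If $c<c_*$ and $q\omega\,n_{l-1}\le n_l$ for $2\le l\le L-2$, training converges.*

*(c) For arbitrary widths, training converges if $c\le\alpha(1-\mu)/(2F(\omega))$.*

*(d) Let the last hidden layer have $\tau=0$, with arbitrary widths and arbitrary $(\alpha,\tau)$ in the other layers. Then training converges if $c<2(1+\mu)/f_L$ and blows up if $c>2(1+\mu)/f_L$.*

For equal widths, $F(\omega)=f_L\sum_{k=0}^{L-2}(q\omega)^k$. In inference mode $q\omega\le1$ holds exactly when

$$\alpha\le\alpha_c=\frac{\pi-2}{\pi-1}\approx0.533.$$

For $\alpha<\alpha_c$, the exact threshold $c_*$ is at least a depth-independent fraction of $2(1+\mu)/f_L$. At $\alpha_c$ that fraction is $1/(L-1)$. For $\alpha>\alpha_c$, parts (a) and (c) show that it is of order $(q\omega)^{-L}$.

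These statements are not uniform in depth at fixed $m$. The directions orthogonal to $\mathbf 1$ have curvature of order $(2q)^L/m$ relative to $f_L$, which is the gradient explosion of Yang et al. (2019).

Part (d) shows that current statistics in one layer suffice. The output weights alone give the FIM an eigenvalue $Nf_L$ in this limit, whichever backward pass is used (compare Karakida et al., 2019b, Theorem 3.4). The threshold in (d) is therefore at least the Fisher threshold of ordinary BatchNorm.

### 3.3 Failures That the FIM Does Not Predict

**Theorem 3.4.** *Let the inputs be white and let each hidden layer be half as wide as the hidden layer before it. Let all layers share $\alpha$ and $\tau$, with $\tau=1$ or $\tau=1-\alpha$.*

*(a) With at most seven hidden layers, for each $c<2(1+\mu)/F(1)$ and each sufficiently small $\alpha$, training converges for large $m$.*

*(b) With eight or more hidden layers, there are $\kappa,\alpha_0>0$ such that training blows up for large $m$ whenever $\alpha\le\alpha_0$ and $c\ge\kappa\alpha$.*

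The second failure cannot be removed by tuning the optimizer or the averages. Translating all inputs by one vector leaves the ordinary BatchNorm loss unchanged as a function of $\theta$, so ordinary training is unaffected. The frozen gradient does change.

**Theorem 3.5.** *Let $n_0=\dots=n_{L-1}=1$. Take white inputs and replace each $x_a$ by $x_a-4x_1$. There is $m_0=m_0(L,\gamma,\sigma_{\rm w},\epsilon)$ such that for $m\ge m_0$ training blows up for every $y$, every $c>0$, every $\mu$, and every choice of $(\alpha,\tau)$ in every layer.*

## 4 Numerical Analysis

The numbers in this section are evaluations of our formulas. We ran no training experiments. The table gives $F(\omega)/f_L$ for white inputs and equal widths. This is the factor by which the critical learning rate falls below $2(1+\mu)/(Nf_L)$.

| Statistics | 3 hidden layers | 20 hidden layers |
|---|---|---|
| Current batch | 1 | 1 |
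| Update first, $\alpha=0.1$ | 2.2 | 3.3 |
| $\alpha\to0$ (Fisher prediction) | 2.3 | 3.7 |
| Inference mode, $\alpha=0.1$ | 2.4 | 4.4 |
| Inference mode, $\alpha=\alpha_c$ | 3 | 20 |
| Inference mode, $\alpha=1$ | 4.6 | $4.6\times10^3$ |

In the last row the factor is proved to be a lower bound that is sharp up to a constant independent of depth. The other rows are exact thresholds. The first and last rows differ only by a one-step delay in the statistics.

For the halving network with eight hidden layers, the relevant zeros of $F$ satisfy $1/w=2q\,e^{\pm i\pi/4}$. As $\alpha\to0$ at fixed $c$, the unstable mode is multiplied at each step by

$$\zeta^{-1}=1+\frac{\alpha w}{1-w}+o(\alpha)\approx1+(0.035\mp0.963\,i)\,\alpha.$$

The failure is thus a slowly growing oscillation. Its period is about $6.5/\alpha$ steps, and to leading order it does not depend on the learning rate.

## 5 Conclusion and Future Work

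For wide networks trained with running statistics, the frozen FIM supplies one value of a matrix polynomial that governs stability. For many white inputs, the corrected layerwise terms of Wei et al. (2019) are the coefficients of its dominant eigenvalue. Under slow averaging their sum gives the critical learning rate if the polynomial has no zero in $\Omega$. Whether it has one depends on how the sum is distributed among the layers.

We have not treated convolutions, mini-batch noise, sample sizes that grow with the width, or the dynamics after a blow-up. In particular, we do not claim that these mechanisms caused the failures reported for large image models.

## 6 Supplementary Material

Norms of arrays are Euclidean unless stated otherwise.

### 6.1 The Network at Initialization

Let $A^l_j$ be the matrix $A$ of unit $j$ in layer $l$ at $t=0$, and let $K^N_l=N_l^{-1}\sum_jh^l_jh_j^{l\top}$. Define $m\times m$ matrices by

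$$\delta^L_1=I,\qquad G^l_j=\sum_iW^{l+1}_{ij}\delta^{l+1}_i,\qquad \delta^l_j=G^l_jA^l_j(w_l).$$

They are polynomials of degree at most one in each $w_l$. Put

$$\mathcal S_l(X)=\sum_i\delta^l_i(\mathbf w)X\delta^l_i(1)^\top,\qquad M^N=\frac1{mN}\sum_{l=1}^LN_{l-1}\mathcal S_l(K^N_{l-1}).$$

With probability tending to one, the matrices $W^l$ with $l\ge2$ have bounded operator norm. Also $\|u\|\le\sqrt m$ and $\|A(w)\|_{\rm op}\le\gamma/\sqrt\epsilon$ for $w\in[0,1]$. Hence the coefficients of each array $\delta^l$ have bounded norm.

The frozen derivative of $z^L$ in $W^l_{ij}$ is $\delta^l_i(1)h^{l-1}_j$. So $NM^N(1)$ has the same nonzero eigenvalues as the weight block of $I_\theta$. The derivatives in $b,\gamma,\beta$ have bounded norm and change the top eigenvalue by $O(1)$. The limit of $\lambda_{\max}(I_\theta)/N$ therefore follows from the next claim.

**Claim 6.1.** *In probability, $K^N_l\to K_l$ and $M^N\to M$ coefficientwise. With probability tending to one, in every hidden layer:*

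- *all coefficients of all $G^l_j$ have norm at most $N^{-1/2}\log N$;*
- *at most $N^{4/5}$ units have $\min_a|u_a|\le N^{-1/4}$.*

*Proof.* We first check that $(PK_lP)_{aa}>0$ for all $l$. If this holds for $l-1$, then $u_a<0$ with probability $\frac12$. On that event $\sigma(u_a)=0$, while $\sigma(u)\ne0$ because $u$ sums to zero. Hence $(PK_lP)_{aa}=\gamma^2\mathbb E(P\sigma(u))_a^2>0$.

Given the previous layer, the vectors $Pz^l_j$ are i.i.d. $\mathcal N(0,\sigma_{\rm w}^2PK^N_{l-1}P)$. Both $\sigma(u)$ and $A(w)$ are bounded functions of $Pz$, continuous where no coordinate vanishes. The exceptional set is null for the limiting Gaussian. The law of large numbers and induction give, in probability,

$$K^N_l\to K_l,\qquad \frac{\sigma_{\rm w}^2}{N_l}\sum_jA^l_j(w_l)XA^l_j(1)^\top\to\mathcal T_lX.\tag{2}$$

With probability tending to one, all $s^l_j\le\log N$ and the conditional variances of the $(Pz^l_j)_a$ are bounded below. A unit has $\min_a|(Pz)_a|\le N^{-1/4}\log N$ with conditional probability $O(N^{-1/4}\log N)$. Markov's inequality gives the bound $N^{4/5}$.

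For the backward pass it suffices to treat $\mathbf w\in\{0,1\}^{L-1}$, since these values determine the coefficients. Let $l\le L-2$ and $W=W^{l+1}$. Let $\Pi$ be the orthogonal projector in $\mathbb R^{N_l}$ onto the span of the $m$ activation vectors of layer $l$. With $W'$ an independent copy of $W$, put

$$\widetilde W=W(I-\Pi)+W'\Pi.$$

This matrix has the law of $W$ and is independent of $W\Pi$ and the other parameters jointly. It is therefore independent of all $A^l_j$ and $\delta^{l+1}_i$.

Define $\widetilde G^l$ using $\widetilde W$. Each of the $m^2$ entries of $G^l-\widetilde G^l$, viewed as a vector over units, is $\Pi(W-W')^\top$ applied to the same entry of $\delta^{l+1}$. This vector is the image of $W^L$ under a linear map that is independent of $W^L$, has rank at most $m$, and has operator norm $O_P(1)$. The entries of $W^L$ have variance $O(1/N)$, so

$$\|G^l-\widetilde G^l\|=O_P(N^{-1/2}).$$

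For $l=L-1$ take $\widetilde G^l=G^l$.

Given the $A^l_j$ and $\delta^{l+1}_i$, the $\widetilde G^l_j$ are i.i.d. centered Gaussian matrices with entries of variance $O_P(1/N)$, and

$$\mathbb E\big[\widetilde G^l_j(\mathbf w)X\widetilde G^l_j(1)^\top\big]=\frac{\sigma_{\rm w}^2}{N_l}\mathcal S_{l+1}(X).$$

A Gaussian union bound gives the bound on $G^l_j$. The sum defining $\mathcal S_l(X)$ changes by $o_P(1)$ when $G$ is replaced by $\widetilde G$, and it then has conditional variance $O_P(1/N)$. By (2),

$$\mathcal S_l(X)=\mathcal S_{l+1}(\mathcal T_lX)+o_P(1).$$

Since $\mathcal S_L$ is the identity, downward induction gives $M^N\to M$. ∎

### 6.2 Linearization Along the Trajectory

Let $R(\zeta)=\sum_{t\ge0}r_t\zeta^t$, a formal power series.

**Claim 6.2.** *Fix $B<\infty$ and $\rho<1$ with $\rho^2>\mu$ and $\rho^2>1-\alpha$ in every layer. There are $\varepsilon_N\to0$ and events of probability tending to one on which the following holds for every $T\ge1$. If $\|r_t\|\le B\rho^t$ for all $t<T$, then*

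$$C(\zeta)R(\zeta)\equiv(1-\mu\zeta)\Big(r_0+\sum_{t=1}^Te_t\zeta^t\Big)\pmod{\zeta^{T+1}},\qquad\|e_t\|\le\varepsilon_N\rho^t.\tag{3}$$

*Moreover, the increments of the parameters and pre-activations at each step $t\le T$ are $O(\rho^t)$, uniformly in $T$.*

*Proof.* Work on the events of Section 6.1. Write $\dot X(t)=X(t)-X(t-1)$, which vanishes for $t\le0$. All $O(\cdot)$ and $o(\cdot)$ terms are uniform in $T$ and $t\le T$.

*Step 1: one unit.* Give the history $\mathbf z(t)=(z(t),z(t-1),\dots)$ the seminorm

$$|\mathbf z(t)|^2=\|z(t)\|^2+\sum_kp_k\|z(t-k)\|^2.$$

Both $u$ and $s$ are fixed functions of the history. The numerator of $u$ is a bounded linear function. Also $s=(\epsilon+\|\Lambda\mathbf z\|^2)^{1/2}$ for a bounded linear map $\Lambda$ into a Hilbert space. Thus $s\ge\sqrt\epsilon$, and $s$ has bounded first and second derivatives.

At the constant history $\mathbf z(0)$ we have $\|u\|\le\sqrt m$. Within a fixed distance of it, the numerator has norm at most $\sqrt m\,s(0)+O(1)$, and $s(0)\le s+O(1)$. Hence $u$ is bounded there. By the quotient rule, so are the first two derivatives of $u$ and $1/s$. These bounds do not depend on $z(0)$.

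Direct differentiation shows that the derivative of $u$ at $\mathbf z(0)$ is

$$\dot{\mathbf z}(t)\longmapsto s^{-1}\Big(\dot z(t)-Q\sum_kp_k\dot z(t-k)\Big).\tag{4}$$

*Step 2: size of the increments.* Call $t$ regular if $\|\theta_t-\theta_0\|\le1$ and $\|u^l(t)-u^l(0)\|\le\sqrt N$ for all $l$. Time $0$ is regular. At a regular time, $u^l$ and $h^l$ have norm $O(\sqrt N)$, and the frozen backpropagated arrays have norm $O(1)$. Hence $\|g_t\|=O(\sqrt N\|r_t\|)$.

Suppose that $t\le T$ and all earlier times are regular. Since $\dot\theta(t)=-\eta\sum_{k<t}\mu^kg_{t-1-k}$, we have

$$\|\dot\theta(t)\|=O(N^{-1/2}\rho^t),$$

and likewise at earlier times. Now use, layer by layer,

$$\dot z^l(t)=W^l(t)\dot h^{l-1}(t)+\dot W^l(t)h^{l-1}(t-1)+\dot b^l(t)\mathbf 1^\top,\qquad \dot h^0=0.\tag{5}$$

If $\|\dot h^{l-1}\|=O(\rho^t)$, then $\|\dot z^l\|=O(\rho^t)$. Because $\sum_kp_k\rho^{-2k}<\infty$, it follows that

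$$\sum_i|\dot{\mathbf z}^l_i(t)|^2=O(\rho^{2t}),\qquad\sum_i|\mathbf z^l_i(t)-\mathbf z^l_i(0)|^2=O(1).\tag{6}$$

Step 1 gives $\max_i\|u^l_i\|=O(1)$ and $\|\dot u^l\|=O(\rho^t)$, so $\|\dot h^l\|=O(\rho^t)$. Summing increments shows that $t$ is regular for large $N$. These bounds therefore hold for all $t\le T$.

*Step 3: the forward pass.* Call a unit good at time $t$ if $\min_a|u_a(0)|>N^{-1/4}$ and its histories at times $t-1$ and $t$ are within $N^{-1/3}$ of $\mathbf z(0)$. By Claim 6.1 and (6), only $O(N^{4/5})$ units fail to be good at a given time.

For a good unit, the ReLU arguments have moved by $O(N^{-1/3})$, so they have the same signs at times $0$, $t-1$ and $t$. Let $w_l$ act on sequences by $(w_l\dot z)(t)=\dot z(t)-\sum_kp_k\dot z(t-k)$. By (4),

$$\dot h^l_i=A^l_i(w_l)\dot z^l_i+\xi^l_i,\qquad\|\xi^l_i\|=O\big(N^{-1/3}|\dot{\mathbf z}^l_i|+|\dot\gamma^l_i|+|\dot\beta^l_i|\big).\tag{7}$$

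For the other units, the Lipschitz bounds give (7) without the factor $N^{-1/3}$. Cauchy–Schwarz and (6) yield

$$\sum_i\|\xi^l_i(t)\|=O(N^{2/5}\rho^t).$$

*Step 4: the backward pass.* Let $\widehat A^l_j,\widehat G^l_j,\widehat\delta^l_j$ be the frozen backpropagation matrices at time $t$. The difference $\widehat A^l_j-A^l_j(1)$ is $O(N^{-1/3})$ for good units and $O(1)$ otherwise. Its norm over the layer is therefore $O(N^{2/5})$. From

$$\widehat\delta^l_j-\delta^l_j(1)=\big(\widehat G^l_j-G^l_j(1)\big)\widehat A^l_j+G^l_j(1)\big(\widehat A^l_j-A^l_j(1)\big)$$

and the bound on $G^l_j$ we get

$$\|\widehat\delta^l-\delta^l(1)\|=O\big(\|\widehat\delta^{l+1}-\delta^{l+1}(1)\|+N^{-1/10}\log N\big).$$

By downward induction, all these differences are $o(1)$.

The $W^l_{ij}$ entry of $g_t$ is $m^{-1}r_t^\top\widehat\delta^l_ih^{l-1}_j(t)$. Replacing $\widehat\delta$ and $h$ by their initial values changes this block by $o(\sqrt N\rho^t)$ for $t<T$. With $\psi(t)=\sum_{k<t}\mu^kr_{t-1-k}$, equation (5) becomes

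$$\dot z^l_i=\sum_jW^l_{ij}(0)\dot h^{l-1}_j-\frac{cN_{l-1}}{mN}K^N_{l-1}\delta^l_i(1)^\top\psi+\nu^l_i,\qquad\|\nu^l(t)\|=o(\rho^t).\tag{8}$$

*Step 5: the output.* Substituting (7) and (8) into each other from layer $L$ downward gives

$$\dot z^L=-cM^N(\mathbf w)\psi+\sum_{l,i}\delta^l_i(\mathbf w)\nu^l_i+\sum_{l,j}G^l_j(\mathbf w)\xi^l_j.$$

Each filter $w_l$ preserves bounds of order $\rho^t$ up to a constant. The first sum is $o(\rho^t)$ by Cauchy–Schwarz. The second is $O(N^{-1/2}\log N\cdot N^{2/5}\rho^t)=o(\rho^t)$. Replacing $M^N$ by $M$ also costs $o(\rho^t)$.

The generating series of $\dot z^L$ is $(1-\zeta)R-r_0$, that of $\psi$ is $\zeta R/(1-\mu\zeta)$, and $w_l$ acts as multiplication by $w_l(\zeta)$. Multiplying by $1-\mu\zeta$ gives (3). ∎

### 6.3 Proof of Theorem 3.1

Since $C(0)=I$, we may expand $(1-\mu\zeta)C(\zeta)^{-1}=\sum_tS_t\zeta^t$. By Claim 6.1, $r_0$ converges in law to

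$$r_*\sim\mathcal N\big(-y,\ \sigma_{\rm w}^2K_{L-1}+\sigma_{\rm b}^2\mathbf 1\mathbf 1^\top\big).$$

Suppose $\det C$ has no zero in the closed unit disc. Choose $\rho$ as in Claim 6.2 and so close to one that $B_0=\sum_t\|S_t\|_{\rm op}\rho^{-t}$ is finite. Fix $B_1$ and apply the claim with $B=B_0(B_1+1)$. On the event $\|r_0\|\le B_1$, for large $N$, equation (3) and induction on $T$ give

$$\|r_T\|\le B_0(\|r_0\|+1)\rho^T\quad\text{for all }T.$$

The increments of the parameters and pre-activations are then summable. Since $r_0$ is tight and $B_1$ is arbitrary, training converges.

Suppose $\det C$ has a zero in the open disc. If the $S_t$ were bounded, the identity $C(\zeta)\sum_tS_t\zeta^t=(1-\mu\zeta)I$ would hold throughout that disc, which is impossible. Hence

$$V=\{v\in\mathbb R^m:\sup_t\|S_tv\|<\infty\}$$

is a proper subspace. We have $r_*\notin V$ almost surely if $y\notin V$ or if $K_{L-1}$ is nonsingular.

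For each fixed $T$, $r_T-S_Tr_0\to0$ in probability. Indeed, by induction $r_0,\dots,r_{T-1}$ are tight, so Claim 6.2 applies with probability arbitrarily close to one when $B$ is large. For any $B_1$ and $T$ it follows that

$$\liminf_N\ \mathbb P\big(\sup_t\|r_t\|>B_1\big)\ge\mathbb P\big(\max_{t\le T}\|S_tr_*\|>B_1\big).$$

The right side tends to one as $T\to\infty$. ∎

### 6.4 Location of the Roots

For $\tau>0$, the filter is a Möbius map satisfying

$$\frac{\tau}{w}=1+\frac{\alpha\zeta}{1-\zeta},\qquad\frac{1-\zeta}{\zeta}=\frac{\alpha w}{\tau-w}.\tag{9}$$

Now $|\zeta|<1$ if and only if $\operatorname{Re}\frac{\zeta}{1-\zeta}>-\frac12$. So the filter maps the open unit disc onto $\{\operatorname{Re}(1/w)>1/\omega\}$, which is the open disc with diameter $[0,\omega]$.

**Claim 6.3.** *Let continuous functions $\phi_j$ converge uniformly on $|\zeta|\le1$ to $\phi$, with $\phi(1)>0$. Let $c_j\to0$ be positive. For large $j$, the function $(1-\zeta)(1-\mu\zeta)+c_j\zeta\phi_j(\zeta)$ has no zero in $|\zeta|\le1$.*

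*Proof.* Zeros $\zeta_j$ along a subsequence would tend to $1$. Then $(\zeta_j-1)/c_j\to\phi(1)/(1-\mu)>0$, which forces $\operatorname{Re}\zeta_j>1$. ∎

**Claim 6.4.** *Let $\Phi(w)=\sum_ka_kw^k$ be a polynomial with $a_k\ge0$ and $a_0>0$. Put*

$$E_c(\zeta)=(1-\zeta)(1-\mu\zeta)+c\,\zeta\,\Phi(w(\zeta)).$$

*If $c\,\Phi(\omega)>2(1+\mu)$, then $E_c$ has a zero in $(-1,0)$. It has no zero in $|\zeta|\le1$ in either of these cases:*

*(i) $c\,\Phi(\omega)<2(1+\mu)$ and $(a_k\omega^k)_{k\ge1}$ is nonincreasing;*

*(ii) $c\,\Phi(\omega)\le\alpha(1-\mu)/2$.*

*Proof.* The first assertion follows from $E_c(0)=1$ and $E_c(-1)=2(1+\mu)-c\,\Phi(\omega)$.

Conditions (i) and (ii) persist when $c$ decreases, and Claim 6.3 excludes zeros for small $c$. By the argument principle it suffices to exclude zeros on the unit circle. In both cases $E_c(\pm1)>0$. By conjugation symmetry, take $\zeta=e^{-i\vartheta}$ with $0<\vartheta<\pi$. Then

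$$\operatorname{Im}\big(E_c(\zeta)/\zeta\big)=(1-\mu)\sin\vartheta+c\operatorname{Im}\Phi(w).\tag{10}$$

This is positive if $\tau=0$, so assume $\tau>0$.

(i) By (9), $\tau/w=1-\frac\alpha2-\frac{i\alpha}{2}\cot\frac\vartheta2$. Hence $w=\omega\xi$, where $\xi=e^{i\varphi}\cos\varphi$ for some $0<\varphi<\pi/2$. Since $\xi/(1-\xi)=i\cot\varphi$,

$$\operatorname{Im}\sum_{k=1}^j\xi^k=\cot\varphi\,\big(1-\operatorname{Re}\xi^j\big)\ge0\qquad\text{for all }j.$$

Summation by parts against the nonincreasing sequence $a_k\omega^k$ gives $\operatorname{Im}\Phi(w)\ge0$. So (10) is positive.

(ii) Since $|w|\le\omega$, a zero must satisfy $(1-\mu)|1-\zeta|\le c\,\Phi(\omega)$. Thus $|1-\zeta|\le\frac12$, and

$$\sin\vartheta=|1-\zeta|\cos\tfrac\vartheta2>\tfrac12|1-\zeta|.$$

Also $|w|\le\omega|1-\zeta|/\alpha$, so

$$c\,|\operatorname{Im}\Phi(w)|\le c\,\Phi(\omega)\frac{|w|}{\omega}\le\tfrac12(1-\mu)|1-\zeta|.$$

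Again (10) is positive, which is a contradiction. ∎

### 6.5 Proof of Theorem 3.2

We locate the zeros of $\det C$ and apply Theorem 3.1. As $\alpha\to0$, we have $\omega\to1$, and $w(\zeta)\to1$ uniformly on compact sets that avoid $\zeta=1$. On such sets

$$\det C(\zeta)\to\prod_i\big[(1-\zeta)(1-\mu\zeta)+c\lambda_i\zeta\big],\tag{11}$$

where the $\lambda_i$ are the eigenvalues of $M(1)$.

(a) The limit has a zero in $(-1,0)$ and equals one at the origin. By Hurwitz's theorem, $\det C$ has a zero in the open disc for small $\alpha$.

(b) Suppose there are zeros $\zeta_j$ in the closed disc along a sequence $\alpha_j\to0$. Pass to a subsequence with $\zeta_j\to\zeta$ and $w(\zeta_j)\to w\in\Omega$. If $\zeta=1$, then $\det M(w)=0$, contrary to the hypothesis. If $\zeta\ne1$, then a factor in (11) vanishes. But $1\in\Omega$, so $0<c\lambda_i<2(1+\mu)$ for all $i$. Claim 6.4(i) with constant $\Phi$ excludes such a zero.

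(c) Take a closed disc $U$ around the zero, inside the interior of $\Omega$, with $\det M\ne0$ on $\partial U$. For small $\alpha$, the inverse filter $\zeta(w)$ maps $U$ into $0<|\zeta|<1$. By (9),

$$\frac{C(\zeta)}{c\,\zeta}=M(w)+\frac{\alpha}{c}\cdot\frac{w(1-\mu\zeta)}{\tau-w}\,I.$$

The last term is analytic and $O(\alpha/c)$ on $U$. When $\alpha/c$ is small enough, Rouché's theorem gives a zero of the determinant in $U$. ∎

The root-location argument used only that $M$ is a matrix polynomial with $M(1)$ positive semidefinite. It therefore applies also to the scalar polynomial $F$.

### 6.6 Proofs of Theorems 3.3 and 3.4

Put $\chi_l=\widetilde\Delta_l/\widetilde\Delta_{l+1}$. The recursions give

$$\chi_l(H_{l-1}-\widetilde H_{l-1})=\tfrac12H_l=q\,(H_l-\widetilde H_l).\tag{12}$$

For $l\ge2$, dividing by $\pi-1$ gives $\chi_l\widetilde H_{l-1}=q\widetilde H_l$. This proves (1).

**Claim 6.5.** *Suppose $PK_0P=P$, and let $1\le l<L$. Then $K_l$ is permutation invariant and nonsingular, and $\mathcal T_l$ commutes with permutations of the inputs. As $m\to\infty$, the diagonal and off-diagonal entries of $K_l$ tend to $H_l$ and $\widetilde H_l$. For matrices $X$ with uniformly bounded entries,*

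$$(\mathcal T_lX)_{ab}=\chi_l\,(1+1_{a=b})\Big(X_{ab}-\frac{1-w_l}{m}\sum_{k}X_{kb}\Big)+o(1),\tag{13}$$

*uniformly in $a,b$ and bounded $w_l$.*

*Proof.* Inductively, $Pz\sim\mathcal N(0,vP)$ in layer $l$, with $v\to v_l$. This law is permutation invariant, which gives the symmetry statements. The eigenvalue of $K_l$ on $\mathbf 1^\perp$ is positive because $(PK_lP)_{aa}>0$. Its eigenvalue on $\mathbf 1$ is positive because its entries are nonnegative and its diagonal is positive.

As $m\to\infty$, $s^2\to v_l+\epsilon$ in probability. For $a\ne b$, the pair $(u_a,u_b)$ tends in law to two independent $\mathcal N(0,v_l/(v_l+\epsilon))$ variables. The bound $|u_a|\le|(Pz)_a|/\sqrt\epsilon$ gives uniform integrability. This yields the limits $H_l$ and $\widetilde H_l$ and continues the induction. It also gives

$$\sigma_{\rm w}^2\gamma^2\,\mathbb E[s^{-2}D_{aa}D_{bb}]\to\chi_l(1+1_{a=b}).$$

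It remains to bound the contribution of $uu^\top/m$ in $Q$. By symmetry and $\|u\|^2\le m$, we have $\mathbb Euu^\top\preceq\frac m{m-1}P$. Cauchy–Schwarz then gives $\mathbb E\big|u_a\,m^{-1}\sum_ku_kX_{kb}\big|=O(m^{-1/2})$. ∎

For white inputs, symmetry gives $mM=d_m(\mathbf w)I+F_m(\mathbf w)\mathbf 1\mathbf 1^\top$ for scalar polynomials $d_m$ and $F_m$. By (13), in the limit $\mathcal T_l$ maps $dI+e\mathbf 1\mathbf 1^\top$ to

$$\chi_l(2d+w_le)I+\chi_lw_le\,\mathbf 1\mathbf 1^\top.$$

Therefore $F_m\to F$ and $d_m\to d$ coefficientwise, where

$$d(0)=\sum_{l=1}^Ln_{l-1}(H_{l-1}-\widetilde H_{l-1})\,2^{L-l}\widetilde\Delta_l>0.\tag{14}$$

The eigenvalue of $M$ on $\mathbf 1^\perp$ is $d_m/m$. Since $\mathbf w(1)=0$, Claim 6.3 shows that the corresponding factors of $\det C$ have no zero in the closed disc for large $m$.

The eigenvalue on $\mathbf 1$ is $F_m+d_m/m$. Its factor converges uniformly on the closed disc to

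$$E(\zeta)=(1-\zeta)(1-\mu\zeta)+c\,\zeta F(\mathbf w(\zeta)).$$

By Hurwitz's theorem and Theorem 3.1, training converges for large $m$ if $E$ has no zero in the closed disc. It blows up for large $m$ if $E$ has a zero in the open disc. Both conclusions hold for every $y$, since $K_{L-1}$ is nonsingular.

*Proof of Theorem 3.3.* Parts (a)–(c) follow from Claim 6.4 with $\Phi=F$ and $a_k=f_{L-k}$. By (1), the width condition in (b) makes $(a_k\omega^k)_{k\ge1}$ nonincreasing. In (d) we have $w_{L-1}\equiv0$, so $F(\mathbf w(\zeta))\equiv f_L$, and Claim 6.4 applies with constant $\Phi$. ∎

*Proof of Theorem 3.4.* With $n=L-1$ hidden layers, (1) gives

$$F(w)=f_L\sum_{k=0}^{n-1}(2qw)^k.$$

Its zeros satisfy $1/w=2q\,e^{2\pi ij/n}$ for $1\le j<n$. A nonzero $w$ lies in $\Omega$ exactly when $\operatorname{Re}(1/w)\ge1$, and in its interior when the inequality is strict. Now

$$\cos\frac{2\pi}{7}<0.63<\frac1{2q}=1-\frac1\pi<0.69<\cos\frac{2\pi}{8}.$$

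So $F$ has no zero in $\Omega$ for $n\le7$, and it has an interior zero for $n\ge8$. Apply the arguments (b) and (c) of Section 6.5 to $E$. ∎

### 6.7 Proof of Theorem 3.5

Let $\mathbf e$ be the first coordinate vector. After the translation,

$$K_0=I-4\,\mathbf e\mathbf 1^\top-4\,\mathbf 1\mathbf e^\top+16\,\mathbf 1\mathbf 1^\top.$$

Thus $PK_0P=P$, and $K_l$ and $\mathcal T_l$ for $l\ge1$ are those of white inputs.

Set $\mathbf w=0$ and $\Theta=mM(0)$. Since $A(0)\mathbf 1=0$, the map $\mathcal T_1$ annihilates the last two terms of $K_0$. Therefore

$$\Theta=d_m(0)I+F_m(0)\mathbf 1\mathbf 1^\top-4\,\mathcal T_{L-1}\cdots\mathcal T_1(\mathbf e\mathbf 1^\top).$$

The column means of $\mathbf e\mathbf 1^\top$ tend to zero, and by (13) this remains true after each $\mathcal T_l$. So the entries of $\mathcal T_{L-1}\cdots\mathcal T_1(\mathbf e\mathbf 1^\top)$ tend to $2^{L-1}\widetilde\Delta_1$ at $(1,1)$, to $\widetilde\Delta_1$ in the rest of the first row, and to zero elsewhere.

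The matrix $\Theta$ is invariant under permutations of $\{2,\dots,m\}$. Splitting off the vectors that are supported on this set and sum to zero gives

$$\det\Theta=(\Theta_{22}-\Theta_{23})^{m-2}\Big[\Theta_{11}\big(\Theta_{22}+(m-2)\Theta_{23}\big)-(m-1)\Theta_{12}\Theta_{21}\Big].$$

Here $\Theta_{22}-\Theta_{23}\to d(0)>0$. Since $F(0)=f_L$, the bracket divided by $m$ tends to

$$f_L\big[d(0)-4(2^{L-1}-1)\widetilde\Delta_1\big].$$

By (12) and (14),

$$\frac{d(0)}{2^{L-1}\widetilde\Delta_1}=\sum_{k=0}^{L-1}\Big(1-\frac1\pi\Big)^k<\min(L,\pi)\le4\big(1-2^{1-L}\big)\qquad(L\ge2).$$

The limit is therefore negative, and $\det M(0)<0$ for all $m\ge m_0(L,\gamma,\sigma_{\rm w},\epsilon)$.

For any $c$, $\mu$ and filters, $\det C$ is real and continuous on $[0,1]$. It equals $1$ at $\zeta=0$ and $c^m\det M(0)<0$ at $\zeta=1$, so it vanishes in $(0,1)$. Since $K_{L-1}$ is nonsingular, Theorem 3.1 shows that training blows up for every $y$. ∎
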